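# Undetectable Denial of Service in control systems operating over packet-dropping links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies a zero-sum game between an LQG controller and a jammer who reads the noisy sensor packets of a linear Gaussian plant and may drop them, but cannot alter them. The jammer must stay concealed: everything the controller ever observes must have exactly the distribution it has over a benign Bernoulli link. We assume that the plant matrix is nonsingular, that the innovations model is minimal, and that the delivery probability is supercritical and less than one. A concealed jammer cannot destabilize the nominal loop. If the plant has no eigenvalue in the open unit disc, it cannot change the cost of that loop either. If there is such an eigenvalue, then under an explicit generic condition on the cost, one concealed jammer forces the long-run cost of every controller above the benign optimum. The condition holds for all stable plants with a nonzero input matrix. For each fixed loss probability, the factor by which the cost increases is unbounded over first-order plants.

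## 1 Introduction and Motivation

Linear-quadratic control over a link that loses packets at random is well understood [3, 4]. When an adversary causes the losses, it is customary to limit its resources, for instance the number [2] or the long-run fraction [5] of blocked packets. Ugrinovskii and Langbort [1] observed that the optimal jammer of [2] gives itself away, and asked whether a jammer can pass for an ordinary lossy link. They showed that rewarding certain actions can make the optimal jammer in a one-step game randomize. They left open the infinite-horizon question of whether a jammer can degrade performance without being exposed by instability.

A randomized jammer can still be detected by a statistical test. In this paper the disguise is therefore a constraint of the game. The entire record of the controller, consisting of the arrival times and the contents of all delivered packets, must have the same law as over a benign link. The controller knows that law and may run any experiment on the plant, for as long as it likes. We place the link between a noisy sensor and the controller, for a reason given in Section 2.3.

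Such a jammer forges nothing and changes no observable statistic, so one might expect it to be harmless. Under the assumptions of Section 2.2 we prove the following.

1. It cannot destabilize the nominal LQG loop (Theorem 1).
2. It is harmless for all input matrices and quadratic costs if and only if the plant has no stable mode. For a stable plant with a nonzero input matrix it can always raise the optimal average cost, even if the controller knows its strategy (Theorem 2 and Corollary 1).
3. For every loss probability in $(0,1)$, there are first-order plants on which it multiplies the optimal cost by an arbitrarily large factor (Theorem 3).

The vulnerability thus lies in the stable modes. For data injection, by contrast, unbounded stealthy attacks rely on unstable modes [13].

Earlier work on stealthy packet loss constrains the arrival process only. In [6] the empirical loss rate must stay in a tolerance region. In [7] an eavesdropper reschedules transmissions subject to a Kullback–Leibler constraint on finite windows of arrivals. Our notion of concealment is the strict stealthiness of Bai, Pasqualetti and Gupta [8]. They proved that, for plants without invariant zeros, strictly stealthy actuator injection cannot increase the output prediction error. Harmful attacks that preserve the law of the received data are known when the attacker can rewrite sensor packets [9, 10].

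The idea that selective deletion can imitate forgery appears in the work of Koyuncu et al. [11]. They use rejection sampling to make independent records look as if they came from a different distribution. It is also classical that the mechanism behind missing data cannot be tested when the law of the complete data is unrestricted [12]. Here that law is known, the deletions are causal, and each one biases a state that will be measured again. To our knowledge, neither the existence of harmful concealed jamming nor the spectral obstruction to it has been established before. Our constructions use two standard tools, Wick exponentials [15] and the Metropolis kernel [16].

Section 2 defines the game. Section 3 states the results for general plants, and Section 4 treats the first-order example. Section 5 discusses a defence and what remains open. The theorems are proved in the Appendix (Section 6).

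**Notation.** A prime denotes transposition, $|x|_\Gamma^2=x'\Gamma x$, and $\|\cdot\|$ is the spectral norm. A matrix is stable if all its eigenvalues lie in the open unit disc. We write $r_+=\max(r,0)$, and $\varphi$ is the standard normal density. The letter $c$ denotes positive constants that do not depend on time and may change from line to line.

## 2 Concealed controller-jammer games

### 2.1 The system setup

The plant and the sensor are
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad t=0,1,\dots,\tag{1}$$
with $x_t\in\mathbb R^n$. The vectors $x_0,w_t,v_t$ are independent centred Gaussians with covariances $P$, $W>0$ and $V>0$. We take $P$ to be the stabilizing solution of the filter Riccati equation
$$P=A(P-KSK')A'+W,\qquad S=CPC'+V,\qquad K=PC'S^{-1}.$$
The matrix $F=(I-KC)A$ is stable.

*The link.* The packet $y_t$ is delivered if $b_t=1$ and dropped if $b_t=0$. The controller's record is $H_t=(b_j,b_jy_j)_{j\le t}$.

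*Controller actions.* The input $u_t$ is a measurable function of $H_t$ and a private random seed.

*Jammer actions.* The bit $b_t$ is a measurable function of $y_0,\dots,y_t$, of $u_0,\dots,u_{t-1}$, and of another private seed. The jammer does not see the state. The seeds are independent of each other and of the noises.

*The benign link.* This is the jammer whose bits are independent of everything else and i.i.d., with $\Pr(b_t=1)=q$. We put $p=1-q$ and write $\mathbb E^0$, $\Pr^0$ for expectation and probability over this link.

### 2.2 The game

**Definition 1.** A jammer is *concealed* if, for every controller, the joint law of the controller's seed and $(H_t)_{t\ge0}$ is the same as over the benign link.

For $Q>0$ and $R>0$, the payoff of a controller $u$ against a jammer $b$ is
$$J(u,b)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big(|x_t|_Q^2+|u_t|_R^2\big).$$
Let $J_0$ be the optimal cost over the benign link. The upper and lower values of the game are
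$$J_1=\inf_u\sup_bJ(u,b),\qquad J_2=\sup_b\inf_uJ(u,b),$$
where $b$ ranges over concealed jammers. Clearly $J_0\le J_2\le J_1$.

**Assumption 1.** $A$ is nonsingular, $(A,B)$ is stabilizable, $(A,C)$ is observable, and $(A,K)$ is controllable.

**Assumption 2.** $0<q<1$, and $q$ exceeds the critical probability of [3]. That is, for some $q_0\in(0,q)$, the Kalman filter over a benign link with delivery probability $q_0$ has bounded expected error covariance from every initial covariance.

Let $\Pi$ be the stabilizing solution of the control Riccati equation, and put
$$G=(R+B'\Pi B)^{-1}B'\Pi A,\qquad \Gamma=G'(R+B'\Pi B)G.$$
The *nominal controller* is $u^*_t=-G\hat x_t$, where $\hat x_t=\mathbb E^0[x_t\mid H_t]$ is the Kalman filter with intermittent observations. Under attack, $\hat x_t$ denotes the same function of the record. Its error is $e_t=x_t-\hat x_t$.

### 2.3 Additional comments

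*The position of the link.* In [1] the link carries control packets and the controller observes the state. Our payoff would then be a function of the controller's own observations, so a concealed jammer could not change it. The question becomes nontrivial when the controller does not see the state, and a noisy sensor link is the basic instance.

*The strength of concealment.* Against a concealed jammer, every detector has detection probability equal to its false alarm probability. This includes detectors that inject a secret excitation, as in dynamic watermarking [14]. Authenticating packets does not help, since every delivered packet is genuine.

*The assumptions.* Sampling a continuous-time plant always gives a nonsingular $A$. Observability of $(A,C)$ and controllability of $(A,K)$ say that the innovations model of the measurements is minimal. If $A$ is stable, Assumption 2 holds for every $q\in(0,1)$.

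## 3 The effect of concealed jamming

### 3.1 Closed-loop stability

**Theorem 1.** *Under Assumptions 1 and 2 there is a constant $c$ with the following property. If the nominal controller is used and the sequence $(b_t)$ is i.i.d. with mean $q$, then $\sup_t\mathbb E(|x_t|^2+|e_t|^2)\le c$, however the jammer makes $(b_t)$ depend on the measurements. In particular, $J_1<\infty$.*

### 3.2 Conditions for harmful concealed jamming

Let $\mathcal S$ be the stable subspace of $A$, that is, the real invariant subspace belonging to the eigenvalues in the open unit disc. If $\mathcal S\ne\{0\}$, let the columns of $M$ be a basis of $\mathcal S$, and define
$$Y=\sum_{j\ge0}(F')^j\,\Gamma A^jM.\tag{2}$$
Whether $K'Y$ vanishes does not depend on the basis.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(i) If $G$ vanishes on $\mathcal S$, in particular if $\mathcal S=\{0\}$, then $J(u^*,b)=J_0$ for every concealed jammer $b$. Hence $J_1=J_2=J_0$, and the nominal controller and the benign link form a saddle point.*

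*(ii) If $\mathcal S\neq\{0\}$ and $K'Y\ne0$, then there is a concealed jammer $b^*$ with $\inf_uJ(u,b^*)>J_0$. Hence $J_2>J_0$.*

**Corollary 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $A$ is stable and $B\ne0$, then $J_2>J_0$.*

*(b) If $C$ has rank $n$, then $J_2>J_0$ if and only if $G$ does not vanish on $\mathcal S$.*

*(c) Fix $A,C,W,V,q$. Then $J_2=J_0$ for all admissible $B,Q,R$ if and only if $A$ has no eigenvalue in the open unit disc. If it has one, then $J_2>J_0$ whenever $\Gamma$ lies outside a certain proper linear subspace of the symmetric matrices.*

*Proof.* (a) Take $M=I$, so that $Y=\Gamma+F'YA$. If $K'Y=0$, then $F'Y=A'Y$, and therefore $Y=\sum_j(A')^j\Gamma A^j$. Now $K'YK=0$ gives $\Gamma A^jK=0$ for all $j$, so $\Gamma=0$ by controllability. This is impossible, since $B'\Pi A\ne0$.

(b) Here $K'$ is injective. Writing $AM=M\Lambda$, we have $Y=\Gamma M+F'Y\Lambda$. So $K'Y=0$ implies $\Gamma M=0$, that is, $GM=0$. Both directions now follow from Theorem 2.

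(c) Theorem 2(i) covers the case $\mathcal S=\{0\}$. Otherwise let $A\mu=z\mu$ with $|z|<1$ and $\mu\ne0$. If $K'Y=0$, then $K'(I-zF')^{-1}\Gamma\mu=0$. The vectors $\Gamma\mu$, with $\Gamma$ symmetric, span $\mathbb C^n$, and $K\ne0$. Hence the linear map $\Gamma\mapsto K'Y$ is nonzero, and its kernel is the required subspace. Finally, for $B=I$ and $R\to0$ we have $\Gamma\to A'QA$. These limits fill the cone of positive definite matrices, so some admissible $\Gamma$ lies outside the kernel. $\square$

### 3.3 Remarks on the mechanism

The jammer has seen the dropped packets, so it knows something about the controller's estimation error. It can favour misleading measurements without changing the distribution of the packet it delivers. This creates a bias $\beta_t=\mathbb E[e_t\mid H_t]$, which later packets would expose unless they too are selected.

Concealment forces $\mathbb E[\beta_{t+1}\mid H_t]=A\beta_t$. On average, then, the bias follows the open-loop dynamics, and measurements do not correct it. However, a benign link occasionally delivers a long run of packets, after which the jammer knows hardly more than the controller. Only a bias that decays by itself can be kept hidden through all such runs.

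## 4 A first-order game with unbounded damage

The jammer of Theorem 2(ii) is a small perturbation of the benign link. A different construction shows that the damage can be large. For small $s>0$, consider the scalar plant with $B=C=Q=R=1$ and
$$A=a=1-s^6,\qquad V=1-s^3,\qquad W=s^3-a^2s^3(1-s^3).\tag{3}$$
Then $P=K=s^3$ and $S=1$, and Assumptions 1 and 2 hold for every $q\in(0,1)$. This is a slow plant whose filter averages many noisy samples.

**Theorem 3.** *For every $q\in(0,1)$ there are positive constants $c_1,c_2,s_0$ such that, for the plant (3) with $s<s_0$,*
$$J_0\le c_1s^3,\qquad J_2\ge c_2s^2.$$
*In particular, $J_2/J_0\to\infty$ as $s\to0$.*

For part of the time, the jammer selects packets so that they describe a fictitious trajectory at a distance of order $s$ from the true one. This distance is small compared with the noise in one sample, and large compared with the nominal estimation error. Selection cannot shift the tails of a Gaussian density exactly. The jammer makes up the shortfall on those sample paths on which it is not running a fictitious trajectory.

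## 5 Discussion and conclusions

For noisy sensor links satisfying Assumptions 1 and 2, these results answer the questions of concealment and stability raised in [1]. A jammer can be indistinguishable from a lossy link, leave the loop stable, and still degrade it by a large factor. It needs a stable mode to do so.

No detector helps, and by Theorem 2(ii) no redesign of the controller restores the benign cost. Changing the packets does help. Suppose that the sensor transmits the output $\xi_t$ of its own Kalman filter instead of $y_t$, as in [18]. In the notation of Section 6.1, if $(\xi_{t-1},H_{t-1})$ has its benign law, then so does $(\xi_t,H_{t-1})$. Concealment fixes the part of this law on $\{b_t=1\}$, because there $\xi_t$ is in the record. Subtraction fixes the part on $\{b_t=0\}$. By induction, the estimation error keeps its benign law at all times.

We have not computed $J_1$ or $J_2$ when they exceed $J_0$, nor shown that they are then equal. Theorem 2 does not decide the exceptional case $GM\ne0$, $K'Y=0$. That case can arise only if $A$ has eigenvalues both inside and outside the open unit disc and $\operatorname{rank}C<n$. Our jammers know the model exactly, and we make no claim about their computational cost.

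## 6 Appendix

### 6.1 Preliminaries

*Removing the inputs.* Both players know the past inputs and can subtract their contribution from $y_t$. This does not change $e_t$. Unless stated otherwise, $x_t,y_t,H_t,\hat x_t$ now refer to (1) with $u=0$.

Call a jammer *reduced* if it uses only these input-free measurements and its seed. Then $(x,y,b)$ does not depend on the controller and is independent of the controller's seed. Given that seed, the actual record and the input-free record determine each other by a rule that does not involve the jammer. So a reduced jammer is concealed as soon as every input-free $H_t$ has its benign law. Conversely, against $u^*$ every jammer acts as a reduced one, and if it is concealed then the input-free record has its benign law.

*The two filters.* Let $\xi_t=\mathbb E[x_t\mid y_0,\dots,y_t]$, with $\xi_{-1}=\hat x_{-1}=0$. Then
$$\xi_t=A\xi_{t-1}+K\varepsilon_t=F\xi_{t-1}+Ky_t,\qquad \varepsilon_t=y_t-CA\xi_{t-1}.$$
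Under any reduced jammer, $\varepsilon_t\sim N(0,S)$ is independent of the earlier measurements and the seed. Likewise, $x_t-\xi_t$ is independent of $y_0,\dots,y_t$ and the seed.

Put $\zeta_t=\xi_t-\hat x_t$, and let $\Sigma_t$ be its covariance over the benign link, given the pattern $b=(b_j)$. With $P_t=P+A\Sigma_{t-1}A'$ and $K_t=P_tC'(CP_tC'+V)^{-1}$, we have
$$\zeta_t=(I-b_tK_tC)A\zeta_{t-1}+(K-b_tK_t)\varepsilon_t,\tag{4}$$
$$\Sigma_t=\begin{cases}A\Sigma_{t-1}A'+KSK',&b_t=0,\\ F\big(\Sigma_{t-1}^{-1}+A'C'S^{-1}CA\big)^{-1}F',&b_t=1.\end{cases}\tag{5}$$
Here $\Sigma_{-1}=0$, and the second map is extended to singular matrices by continuity. Both maps are monotone, and the first dominates the second. Hence $\mathbb E^0\Sigma_t$ is nondecreasing, and it converges by Assumption 2.

**Lemma 1.** *There are $\rho,\kappa\in(0,1)$ such that:*

*(a) after $k\ge n$ consecutive deliveries, $\|\Sigma_t\|\le c\rho^k$;*

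*(b) after $n$ consecutive drops followed by $\tau\geq 0$ arbitrary steps, $\Sigma_t\ge\kappa^{\tau+1}I$.*

*Proof.* By observability, $n$ consecutive measurements determine the state up to a fixed linear function of the noises in that window. So $\Sigma_t\le cI$ after $n$ deliveries. Each further delivery gives $\Sigma_t\le F\Sigma_{t-1}F'$, which proves (a).

After $n$ drops, $\Sigma_t\ge\sum_{j<n}A^jKSK'(A')^j>0$. The matrices $A$ and $F$ are nonsingular, since $\det(I-KC)=\det V/\det S$. So for small $\kappa$, (5) shows that $\Sigma_{t-1}\ge rI$ with $0<r\le1$ implies $\Sigma_t\ge\kappa rI$. This proves (b). $\square$

*The cost.* Under any jammer, $w_t$ is independent of the actual state and input at time $t$. When $J$ is finite, completing the square therefore gives, for the actual state,
$$\sum_{t<T}\mathbb E\big(|x_t|_Q^2+|u_t|_R^2\big)=\mathbb E|x_0|_\Pi^2-\mathbb E|x_T|_\Pi^2+T\operatorname{tr}\Pi W+\sum_{t<T}\mathbb E|u_t+Gx_t|^2_{R+B'\Pi B}.$$
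Finiteness of $J$ also implies $\liminf_T\mathbb E|x_T|^2/T=0$. Hence, for every controller and every reduced jammer,
$$J(u,b)\ge\operatorname{tr}\Pi W+\liminf_T\frac1T\sum_{t<T}\mathbb E\big|x_t-\mathbb E[x_t\mid H_t]\big|_\Gamma^2.\tag{6}$$
Under $u^*$ the actual state obeys $x_{t+1}=(A-BG)x_t+BGe_t+w_t$. If $e_t$ is bounded in mean square, then so is this state, and
$$J(u^*,b)=\operatorname{tr}\Pi W+\limsup_T\frac1T\sum_{t<T}\mathbb E|e_t|_\Gamma^2.\tag{7}$$
In particular, $J_0=\operatorname{tr}\Pi W+\lim_t\mathbb E^0|e_t|^2_\Gamma$.

### 6.2 Proof of Theorem 1

Let $\bar e_t=x_t-A\hat x_{t-1}$, $L_t=b_tAK_t$ and $\Phi_t=A-L_tC$. Along every sample path,
$$\bar e_{t+1}=\Phi_t\bar e_t+w_t-L_tv_t,\qquad P_{t+1}=\Phi_tP_t\Phi_t'+W+L_tVL_t'.$$
Therefore $r_t=|P_t^{-1/2}\bar e_t|$ satisfies
$$r_{t+1}\le\varrho_tr_t+|W^{-1/2}w_t|+|V^{-1/2}v_t|,\qquad \varrho_t^2=1-\lambda_{\min}(W)/\|P_{t+1}\|.$$
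By Lemma 1(a), there is $\varrho<1$ such that $\varrho_t\le\varrho$ whenever the last $n$ packets were delivered. So every moment of order at least one of a product of $j$ consecutive factors $\varrho_t$ is at most $(1-q^n(1-\varrho))^{\lfloor j/n\rfloor}$. Unroll the recursion and apply the Minkowski and Cauchy–Schwarz inequalities. This bounds every moment of $r_t$, uniformly in $t$ and in the jammer, without using independence between $b$ and the noises.

We now use [17, Theorem 2.38]: for an increasing event $\mathcal D$ depending on finitely many independent Bernoulli($p$) variables, $\log\Pr_p(\mathcal D)/\log p$ is nonincreasing in $p\in(0,1)$. The event $\{\|P_t\|>z\}$ is increasing in the drops. By Assumption 2 and Markov's inequality,
$$\Pr(\|P_t\|>z)\le(c/z)^\gamma,\qquad\gamma=\log p/\log(1-q_0)>1.$$
So $\|P_t\|$ has a bounded moment of some order greater than one. Hölder's inequality now bounds $\mathbb E|\bar e_t|^2\le\mathbb E\,\|P_t\|r_t^2$. Since $e_t=A^{-1}(\bar e_{t+1}-w_t)$, the theorem follows from (7) and the observation preceding it. $\square$

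### 6.3 Proof of Theorem 2(i)

Fix $u^*$ and a concealed jammer. Put $\beta_t=\mathbb E[e_t\mid H_t]=\mathbb E[\zeta_t\mid H_t]$, which is bounded in $L^2$ by Theorem 1. We have $\mathbb E[x_{t+1}\mid H_t]=A\,\mathbb E[x_t\mid H_t]$. Since the record has its benign law, we also have $\mathbb E[\hat x_{t+1}\mid H_t]=A\hat x_t$. Thus
$$\mathbb E[\beta_{t+1}\mid H_t]=A\beta_t.\tag{8}$$

We first show that the bias is small after a long run of deliveries. For $k\ge n$ let $\mathcal R=\{b_{t+1}=\dots=b_{t+k}=1\}$. This event has probability $q^k$ and is independent of $H_t$. Let
$$\delta=\xi_{t+k}-\mathbb E[\xi_{t+k}\mid y_{t+1},\dots,y_{t+k}].$$
This vector does not involve the jammer. It is Gaussian with covariance at most $c\rho^kI$, by Lemma 1(a), so $\mathbb E\exp(|\delta|^2/(4c\rho^k))\le2^{n/2}$. By Jensen's inequality,
$$\mathbb E\big[|\delta|^2\,\big|\,\mathcal R\big]\le4c\rho^k\log(2^{n/2}q^{-k}),$$
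and the same bound holds for $\mathbb E^0$. On $\mathcal R$ we have $\beta_{t+k}=\mathbb E[\delta\mid H_{t+k}]-\mathbb E^0[\delta\mid H_{t+k}]$. The record has the same law under both measures, so
$$\mathbb E\big[|\beta_{t+k}|\,\big|\,\mathcal R\big]\le c\sqrt{k\rho^k}\quad\text{for all }t.\tag{9}$$

Choose a basis $l_1,l_2,\dots$ of the complex row vectors annihilating $\mathcal S$ such that $l_iA-z_il_i$ is a combination of $l_1,\dots,l_{i-1}$. Here $|z_i|\ge1$. Suppose inductively that $l_j\beta_t=0$ for all $j<i$ and all $t$. By (8), $\mu_t=z_i^{-t}l_i\beta_t$ is a martingale. It is bounded in $L^2$, so it converges in $L^2$. Moreover,
$$\mathbb E|\mu_t|=\mathbb E\big[|\mu_t|\,\big|\,\mathcal R\big]\le c\sqrt{k\rho^k}+q^{-k}\,\mathbb E|\mu_{t+k}-\mu_t|.$$
Letting $t\to\infty$ and then $k\to\infty$ gives $\mathbb E|\mu_t|\to0$. Since $\mathbb E|\mu_t|$ is nondecreasing, $\mu_t=0$ for all $t$. This proves that $\beta_t\in\mathcal S$.

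Finally,
$$\mathbb E|e_t|_\Gamma^2=\mathbb E|x_t|_\Gamma^2-\mathbb E|\hat x_t|_\Gamma^2-2\,\mathbb E\,\hat x_t'\Gamma\beta_t.$$
The first two terms have their benign values. The last vanishes because $\Gamma$ vanishes on $\mathcal S$. By (7), $J(u^*,b)=J_0$. $\square$

### 6.4 Proof of Theorem 2(ii)

The next lemma reduces the design of a concealed jammer to a linear problem.

**Lemma 2.** *Let $f_{-1}=0$, and let $f_t$ be functions of $(\xi_t,H_t)$ with $|f_t|\le p/2$ such that*
$$\mathbb E^0[f_t\mid H_t]=0,\qquad\mathbb E^0[f_t-f_{t-1}\mid\xi_t,H_{t-1}]=0.\tag{10}$$
*Then there is a concealed reduced jammer under which $(\xi_t,H_t)$ has density $1+f_t$ with respect to its benign law, for every $t$.*

*Proof.* Write $f_t^i$ for the value of $f_t$ when $b_t=i$. The jammer delivers $y_t$ with probability $q(1+f_t^1)/(1+f_{t-1})$. This lies in $[0,1]$ because $q(1+p/2)\le1-p/2$.

By induction, $(\xi_{t-1},H_{t-1},\varepsilon_t)$ has density $1+f_{t-1}$. Its part on $\{b_t=1\}$ has density $q(1+f^1_t)$, as required. Its part on $\{b_t=0\}$ has density $p+f_{t-1}-qf_t^1$. By (10), the benign conditional expectation of the latter given $(\xi_t,H_{t-1})$ is $p(1+f_t^0)$, again as required. The first identity in (10) shows that $H_t$ has its benign law. $\square$

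In Steps 1–3 we work over the benign link. Given $b$, the measurements and the estimates are jointly Gaussian, and all covariances below are conditional on $b$. Choose $M$ so that $AM=M\Lambda$ with $\lambda=\|\Lambda\|<1$.

**Step 1. A pattern on which one decision matters.** For $N\ge n$ put $k_0=n+N$. For $i=0,1$, let $b^{(i)}$ consist of $n$ zeros, then $N$ ones, then the symbol $i$ at time $k_0$, and ones thereafter. For this pattern let $\zeta^{(i)}$ denote $\zeta_{k_0}$, and put
$$\Phi_j^{(i)}=(I-K_{k_0+j}C)A\cdots(I-K_{k_0+1}C)A,\qquad Y^{(i)}=\sum_{j\ge0}(\Phi^{(i)}_j)'\,\Gamma A^jM,$$
with $\Phi_0^{(i)}=I$. The factors tend to the stable matrix $F$, so the series converge.

For the pattern $b^{(1)}$, Lemma 1(a) gives $K_t\to K$ as $N\to\infty$, uniformly in $t\ge k_0$. Hence $K_{k_0}'Y^{(1)}\to K'Y\ne0$. Fix $N$ and a unit vector $m$ with $K_{k_0}'Y^{(1)}m\ne0$.

Let $\nu=y_{k_0}-CA\hat x_{k_0-1}$. Then $\zeta^{(0)}=\zeta^{(1)}+K_{k_0}\nu$. The vectors $\zeta^{(1)}$ and $\nu$ are independent, and their covariances are nonsingular by Lemma 1(b) and $V>0$. Consider
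$$U=(\zeta^{(0)})'Y^{(0)}m-(\zeta^{(1)})'Y^{(1)}m=(\zeta^{(1)})'(Y^{(0)}-Y^{(1)})m+\nu'K_{k_0}'Y^{(0)}m.$$
If $U$ were zero, we would have $Y^{(0)}m=Y^{(1)}m$ and $K_{k_0}'Y^{(1)}m=0$. So its standard deviation $\Delta$ is positive.

The variable $U/\Delta$ is a linear function of $\varepsilon_0,\dots,\varepsilon_{k_0}$. For $k\ge k_0$, let $X_k$ be the same function of $\varepsilon_{k-k_0},\dots,\varepsilon_k$. Define
$$\chi_{k,t}=\operatorname{Cov}(\zeta_t,X_k),\qquad D_k=\sum_{t\ge k}\chi_{k,t}'\,\Gamma A^{t-k}Mm.$$
Note that $|\chi_{k,t}|\le\|\Sigma_t\|^{1/2}$. Let $D^{(i)}$ be the value of $D_{k_0}$ on $b^{(i)}$. By (4),
$$D^{(0)}-D^{(1)}=\operatorname{Cov}(U,X_{k_0})=\Delta.$$

**Step 2. Events of positive probability.** For a binary sequence $\bar b=(\bar b_1,\bar b_2,\dots)$, let $\tau_j$ be the time elapsed at step $j$ since a block of $n$ zeros was last completed. Put $\tau_j=j$ if there has been no such block. Let $\bar\Sigma_j$ solve (5) along $\bar b$ from $\bar\Sigma_0=I$, and put
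$$\Theta(\bar b)=\sum_{j\ge1}\big(\lambda^{2j}\kappa^{-\tau_j}+\lambda^j\|\bar\Sigma_j\|^{1/2}\big).$$
For a Bernoulli sequence, $\tau_j=O(\log j)$ almost surely by the Borel–Cantelli lemma, and $\mathbb E^0\|\bar\Sigma_j\|$ is bounded by Assumption 2. So $\Theta$ is finite almost surely. Fix $\Theta_0\ge1$ with $\Pr^0(\Theta\le\Theta_0)>0$.

For $L\ge n$ and $k\ge k_0+L$, let $\mathcal A_k$ be the event that

- the bits before time $k$ end with $L$ ones, $n$ zeros and $N$ ones, in this order;
- $b_{k+1}=\dots=b_{k+L}=1$;
- $\Theta(b_{k+L+1},b_{k+L+2},\dots)\le\Theta_0$.

This event does not involve $b_k$. Its probability is positive and does not depend on $k$.

On $\mathcal A_k$ we have $\|\Sigma_{k-k_0-1}\|\le c\rho^L$, and $X_k$ is independent of $\zeta_{k-k_0-1}$. By (4) and (5), for fixed $j$ the vector $\chi_{k,k+j}$ tends, as $L\to\infty$, to the value of $\chi_{k_0,k_0+j}$ on the pattern $b^{(b_k)}$. The convergence is uniform in $k$ and over $\mathcal A_k$. The matrices $\Sigma_k,\dots,\Sigma_{k+L}$ are bounded independently of $L$. For large $L$ we have $\Sigma_{k+L}\le I$, so the terms of $D_k$ with $t>k+L$ contribute at most $c\lambda^L\Theta_0$. We may therefore fix $L$ such that $|D_k-D^{(b_k)}|\le\Delta/4$ on $\mathcal A_k$.

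Put $\alpha_k=(b_k-q)\mathbf 1_{\mathcal A_k}$. Then
$$\mathbb E^0[\alpha_kD_k]\le-\Delta_1,\qquad\Delta_1=\tfrac12pq\,\Delta\,{\Pr}^0(\mathcal A_k)>0.\tag{11}$$

By Lemma 1(b), on $\mathcal A_k$ every $\Sigma_t$ with $t\ge k$ is invertible, and $\lambda^{2(t-k)}\|\Sigma_t^{-1}\|\le\Theta_0\kappa^{-N-L-2}$. Multiplying $M$ by a small positive number preserves (11), with $\Delta_1$ scaled accordingly. So we may assume that, on $\mathcal A_k$,
$$\Omega_{k,t}:=(A^{t-k}M)'\Sigma_t^{-1}A^{t-k}M\le\tfrac12I\quad\text{for all }t\ge k.\tag{12}$$

**Step 3. The functions $f_t$.** For a centred Gaussian variable $Z$, put $\mathcal E(Z)=\exp(\mathrm iZ+\frac12\operatorname{Var}Z)$. We use two elementary facts. First, the conditional expectation of $\mathcal E(Z)$ given a jointly Gaussian family is $\mathcal E(\hat Z)$, where $\hat Z$ is the projection of $Z$ onto that family. Second,
$$\mathbb E^0\big[\mathcal E(Z)|\zeta_t|^2_\Gamma\,\big|\,b\big]=\operatorname{tr}\Gamma\Sigma_t-|\operatorname{Cov}(\zeta_t,Z)|_\Gamma^2.\tag{13}$$

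Let $\alpha_{k,t}=\mathbb E^0[\alpha_k\mid b_0,\dots,b_t]$, which is zero for $t<k$. If $\alpha_{k,t}\ne0$, then $b_0,\dots,b_t$ extends to a pattern in $\mathcal A_k$, so (12) holds at time $t$. In that case put $Z_{k,t}=(A^{t-k}M)'\Sigma_t^{-1}\zeta_t$. This vector has covariance $\Omega_{k,t}$, it is independent of the measurements delivered up to time $t$, and
$$\operatorname{Cov}(\xi_t,Z_{k,t})=A^{t-k}M.\tag{14}$$
Let $\mathbb E_\theta$ denote integration over an auxiliary standard normal vector $\theta\in\mathbb R^{\dim\mathcal S}$. For $\eta>0$ define
$$h_{k,t}=\operatorname{Re}\mathbb E_\theta\big[(m'\theta)\,\mathcal E(X_k+\theta'Z_{k,t})\big],\qquad f_t=\eta\sum_{k=k_0+L}^t\alpha_{k,t}\,\mathbb E^0[h_{k,t}\mid\xi_t,H_t],$$
where terms with $\alpha_{k,t}=0$ are omitted. By (12), the integral over $\theta$ converges absolutely.

*Boundedness.* Drop the indices and put $\omega=\operatorname{Cov}(Z,X)+\mathrm iZ$. Gaussian integration gives
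$$h=\operatorname{Re}\Big[e^{\mathrm iX+1/2}\det(I-\Omega)^{-1/2}\,m'(I-\Omega)^{-1}\omega\,\exp\big(\tfrac12\omega'(I-\Omega)^{-1}\omega\big)\Big],$$
where transposition is without conjugation. Since $|\operatorname{Cov}(Z,X)|\le\|\Omega\|^{1/2}$,
$$|h|\le c\big(\|\Omega\|^{1/2}+|Z|e^{-|Z|^2/2}\big)\le c\big(\|\Omega\|^{1/2}+\min(|Z|,|Z|^{-1})\big).$$
Now $Z_{k-1,t}=\Lambda'Z_{k,t}$. So when $k$ decreases by one, both $|Z_{k,t}|$ and $\|\Omega_{k,t}\|^{1/2}$ are multiplied by at most $\lambda$. Summing geometric series over the retained terms gives $|f_t|\le c\eta$ for all $t$.

*The first identity in (10).* The projection of $Z_{k,t}$ onto the delivered measurements is zero, and $\mathbb E_\theta[m'\theta]=0$. Hence $\mathbb E^0[h_{k,t}\mid H_t]=0$.

*The second identity in (10).* Fix $b_0,\dots,b_{t-1}$. Consider $Z_{k,t}$ for $b_t=0$, $Z_{k,t}$ for $b_t=1$, and $Z_{k,t-1}$, whichever of these are defined. By (14) and $\xi_t=A\xi_{t-1}+K\varepsilon_t$, each has covariance $A^{t-k}M$ with $\xi_t$. Each is independent of the measurements delivered before time $t$. They therefore have the same projection onto $\xi_t$ and those measurements.

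It follows that the corresponding variables $h$ have the same conditional expectation given $(\xi_t,H_{t-1})$ and $b_t$. Call it $\bar h_k$. Since $\alpha_{k,t}$ is a martingale in $t$,
$$\mathbb E^0[f_t\mid\xi_t,H_{t-1}]=\eta\sum_k\alpha_{k,t-1}\bar h_k.$$
For $k\le t-1$, the innovation $\varepsilon_t$ is independent of $(h_{k,t-1},\xi_{t-1},H_{t-1})$. So it may be added to the conditioning in the definition of $f_{t-1}$. The tower property then shows that $\mathbb E^0[f_{t-1}\mid\xi_t,H_{t-1}]$ equals the same sum.

For small $\eta$, Lemma 2 now provides a concealed jammer $b^*$.

**Step 4. The cost.** By (13) and (14),
$$\mathbb E^0\big[h_{k,t}|\zeta_t|_\Gamma^2\,\big|\,b\big]=-\mathbb E_\theta\big[(m'\theta)\,|\chi_{k,t}+A^{t-k}M\theta|^2_\Gamma\big]=-2\chi_{k,t}'\Gamma A^{t-k}Mm.$$
The vector $\chi_{k,t}$ depends only on $b_0,\dots,b_t$. Hence, under $b^*$,
$$\mathbb E|e_t|_\Gamma^2-\mathbb E^0|e_t|_\Gamma^2=\mathbb E^0\big[f_t|\zeta_t|^2_\Gamma\big]=-2\eta\sum_{k=k_0+L}^t\mathbb E^0\big[\alpha_k\chi_{k,t}'\Gamma A^{t-k}Mm\big].$$
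Each summand is at most $c\lambda^{t-k}$ in absolute value. Summing over $t<T$ and using (11) gives at least $2\eta\Delta_1T-O(1)$.

The bias is $\beta_t=\mathbb E^0[f_t\zeta_t\mid H_t]$, so $\mathbb E|\beta_t|_\Gamma^2\le c\eta^2$. Also,
$$\mathbb E\big|x_t-\mathbb E[x_t\mid H_t]\big|_\Gamma^2=\mathbb E|e_t|_\Gamma^2-\mathbb E|\beta_t|_\Gamma^2.$$
By (6), every controller has $J(u,b^*)\ge J_0+2\eta\Delta_1-c\eta^2$. For small $\eta$ this exceeds $J_0$. $\square$

### 6.5 Proof of Theorem 3

In this section constants depend only on $q$, and $s$ is small in terms of $q$. Recall that $K=s^3$, $a=1-K^2$ and $\varepsilon_t\sim N(0,1)$. Put
$$N=\lceil s^{-7}\rceil,\qquad\vartheta_j=s\,a^{(j-N)_+/2}.$$
Note that $2a^{N/2}\le K$ for small $s$.

**Step 1. The fictitious trajectory.** The jammer is either *idle* or carries a *label* $\ell=(k,i_{k+1},\dots,i_t)$. Here $k\in\{2N,4N,\dots\}$ is the time at which the label was created, the symbols $i$ lie in $\{-1,0,1\}$, and $j=t-k$ is the age of the label. The label determines an offset by $d_k=0$ and $d_t=ad_{t-1}+Ki_t\sigma_t$, where
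$$\sigma_t=\begin{cases}s,&j\le N\text{ and }|d_{t-1}|\le s/2,\\-ad_{t-1}/K,&j\in\{2N,4N,\dots\},\\0,&\text{otherwise.}\end{cases}$$
An idle jammer has $d_t=\sigma_t=0$. Put $\tilde\xi_t=\xi_t-d_t$ and $\tilde\varepsilon_t=\varepsilon_t-i_t\sigma_t$, so that $\tilde\xi_t=a\tilde\xi_{t-1}+K\tilde\varepsilon_t$.

Define the Metropolis probabilities
$$\pi_{\pm1}(\varepsilon)=\tfrac14\min\{1,\varphi(\varepsilon\pm\sigma_t)/\varphi(\varepsilon)\},\qquad\pi_0=1-\pi_1-\pi_{-1}\ge\tfrac12.$$
Each $\log\pi_i$ is $|\sigma_t|$-Lipschitz. At time $t$ the jammer does three things.

1. If it carries a label, it draws $i_t=i$ with probability $\pi_{-i}(\varepsilon_t)$ and appends it to the label.
2. It chooses $b_t$ by the rule given in Step 4.
3. If $t\in\{2N,4N,\dots\}$ and $i_t=1$, so that $d_t=0$, it retires its label and becomes idle. At these times an idle jammer may then create the label $(t)$, with the probability given in Step 4.

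By detailed balance, $(\tilde\varepsilon_t,i_t)$ has density $\varphi(\varepsilon)\pi_i(\varepsilon)$ given the past. So $\tilde\varepsilon_t$ is standard normal and independent of the past. We also have
$$|d_{k+j}|\le\vartheta_j,\qquad|\sigma_{k+j}|\le\vartheta_j.\tag{15}$$
This is clear for $j\le N$. For $j=N+r$, the offset has been doubled at most $r/N$ times, so $|d_{k+j}|\le sa^r2^{r/N}\le\vartheta_jK^{r/N}$. The same bound holds for $a|d_{k+j-1}|$, and $\sigma_{k+j}\ne0$ requires $r\ge N$. This proves (15).

**Step 2. Envelopes.** Write $\Sigma=\Sigma_{t-1}$, $\Sigma^-=a^2\Sigma+K^2$ and $\omega=a^2\Sigma/\Sigma^-$. Over the benign link,
$$\xi_{t-1}=\hat x_{t-1}+\frac{a\Sigma}{\Sigma^-}(\xi_t-a\hat x_{t-1})-\frac Ka\sqrt\omega\,z,\qquad\varepsilon_t=\frac K{\Sigma^-}(\xi_t-a\hat x_{t-1})+\sqrt\omega\,z,\tag{16}$$
where $z$ is standard normal given $(\xi_t,H_{t-1})$. Consequently $y_t=\bar y(\xi_t,H_{t-1})+(1-K)\sqrt\omega\,z$ for a certain function $\bar y$.

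Let $\iota(\varepsilon)=\frac15e^{-s|\varepsilon|}$. Since $|\sigma_t|\le s$, we have $\iota\le\pi_1$. Write $\ell i$ for the label $\ell$ extended by $i$. Define functions of $(\xi_t,H_{t-1})$ by
$$\Psi_k^{(k)}=\frac p2\,\mathbb E^0[\iota(\varepsilon_k)\mid\xi_k,H_{k-1}],\qquad\Psi_t^{\ell i}=\mathbb E^0[\Psi_{t-1}^\ell\,\pi_i(\varepsilon_t)\mid\xi_t,H_{t-1}].$$
Summing over the labels that have not been retired, we have at every stage
$$\sum_\ell\Psi_t^\ell\le p/2.\tag{17}$$
Indeed, extension preserves this bound because $\sum_i\pi_i=1$. After retirement the sum is at most $\frac p2\mathbb E^0[1-\iota(\varepsilon_t)\mid\xi_t,H_{t-1}]$, which leaves room for the new label.

Let $\lambda_j/K$ be the Lipschitz constant of $\log\Psi^\ell_{k+j}$ in its argument $\xi$. By (16),
$$\lambda_0\le s,\qquad\lambda_j\le\big(a\Sigma\lambda_{j-1}+K^2|\sigma_t|\big)/\Sigma^-.$$
We always have $\Sigma\le K^2/(1-a^2)$. This gives $2a(1-a)\Sigma\le K^2$, and hence $\lambda_j\le2s$ by induction. It also gives $\Sigma\le\Sigma^-$, and hence $\lambda_j\le a\lambda_{j-1}+|\sigma_t|$. After age $N$, the nonzero steps $\sigma_t$ are at least $2N$ apart. So (15) yields
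$$\lambda_j\le2\vartheta_j+\vartheta_j/(1-a^N)\le4\vartheta_j.\tag{18}$$

**Step 3. Long runs of deliveries.** Now let $\tau_t$ be the time elapsed at $t$ since the last drop, with $\tau_t=\infty$ if there has been none. By (5), $\Sigma_t\ge K^2e^{-3K\tau_t}$. Define
$$\mathcal G_k=\{\tau_{k+j}\le1/K+K(j-N)_+/6\ \text{ for all }j\ge0\},\qquad\alpha_{k,t}={\Pr}^0(\mathcal G_k\mid b_0,\dots,b_t).$$
By a union bound, $1-\Pr^0(\mathcal G_k)\le q^{1/K}\big(N+1+(1-q^{K/6})^{-1}\big)$, which tends to zero with $s$.

At time $t=k+j$, write $\alpha=\alpha_{k,t-1}$, and write $\alpha^i$ for the value of $\alpha_{k,t}$ when $b_t=i$. Replacing a delivery by a drop preserves $\mathcal G_k$, so
$$\alpha^1\le\alpha\le\alpha^0,\qquad\alpha=q\alpha^1+p\alpha^0.$$
If $\alpha>0$, then $\Sigma_{t-1}\ge e^{-3}K^2a^{(j-N)_+/2}$, and therefore
$$\omega\ge c\,a^{(j-N)_+/2}.\tag{19}$$

Assume $\alpha>0$ and fix $(\xi_t,H_{t-1})$. Through (16), regard $\Psi^\ell_{t-1}\pi_i(\varepsilon_t)$ as a function $g(z)$, so that $\Psi_t^{\ell i}=\int g\varphi$. Define a shift and a probability density by
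$$z_0=\frac{ad_{t-1}+i\sigma_t}{(1-K)\sqrt\omega},\qquad\varphi^{\ell i}(z)=\frac{g(z-z_0)\varphi(z-z_0)}{\Psi_t^{\ell i}}.$$
Put $\bar\vartheta_j=sa^{(j-N)_+/4}$. By (15), (18) and (19), both $|z_0|$ and the Lipschitz constant of $\log g$ are at most $c\bar\vartheta_j$. It follows that
$$\log\big(\varphi^{\ell i}(z)/\varphi(z)\big)\ge-c\bar\vartheta_j(1+|z|).$$
So $\varphi^{\ell i}<q\varphi$ only where $c\bar\vartheta_j(1+|z|)>\log(1/q)$. Markov's inequality for the eighth moment gives
$$\int\min(\varphi^{\ell i},q\varphi)\ge q-\delta_j,\qquad\delta_j=c\,\bar\vartheta_j^{\,8}.\tag{20}$$
Since $\sum_j\delta_j\le cs^8(N+K^{-2})=O(s)$, the products $\gamma_j=\prod_{r=1}^j(1+\delta_r/p)$, with $\gamma_0=1$, are all at most $2$.

**Step 4. The dropping rule.** We define the rule recursively so that two properties hold at every time.

(I) The pair $(\tilde\xi_t,H_t)$ has the law that $(\xi_t,H_t)$ has over the benign link.

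(II) For each label $\ell$ created at time $k$, $\ \Pr(\ell\mid\tilde\xi_t,H_t)\le\gamma_{t-k}\,\alpha_{k,t}\,\Psi_t^\ell(\tilde\xi_t,H_{t-1})$.

Property (I) implies concealment. By (II) and (17), the jammer is idle with conditional probability at least $q$ given $(\tilde\xi_t,H_t)$.

Assume both properties at time $t-1$. Then $(\tilde\xi_{t-1},H_{t-1},\tilde\varepsilon_t)$ has the benign law. If no packet has yet been dropped, then no label is present, and the jammer delivers with probability $q$.

Otherwise $\omega>0$. Condition on $(\tilde\xi_t,H_{t-1})$ and define $z_t$ by
$$y_t=\bar y(\tilde\xi_t,H_{t-1})+(1-K)\sqrt\omega\,z_t.$$
We have $y_t=a\tilde\xi_{t-1}+\tilde\varepsilon_t+ad_{t-1}+i_t\sigma_t$. So $z_t=z+z_0$, where $z$ is the variable in (16) for the pair $(\tilde\xi_{t-1},\tilde\varepsilon_t)$, and $z_0=0$ for an idle jammer. By (II), the joint density of $z_t$ and the label $\ell i$ is at most
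$$\gamma_{j-1}\,\alpha\,\Psi_t^{\ell i}\,\varphi^{\ell i}(z_t).\tag{21}$$
The joint density $\psi$ of $z_t$ and the idle state satisfies $\psi\ge q\varphi$.

A jammer with label $\ell i$ delivers with probability
$$\frac{\alpha^1}{\alpha}\min\Big\{1,\frac{q\varphi(z_t)}{\varphi^{\ell i}(z_t)}\Big\}.$$
By (21), the density of deliveries made with this label is at most $\gamma_{j-1}\alpha^1\Psi_t^{\ell i}\,q\varphi$. By (17), the density $\psi_1$ of all labelled deliveries is at most $q\varphi$. An idle jammer delivers with probability $(q\varphi-\psi_1)/\psi$, evaluated at $z_t$, and this lies in $[0,1]$.

The total density of deliveries is then exactly $q\varphi$, and a drop has probability $p$. This is the benign conditional law, so (I) holds at time $t$. Dividing the bound for labelled deliveries by $q\varphi$ gives (II) on $\{b_t=1\}$. By (20) and (21), the probability of a drop with label $\ell i$ is at most
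$$\gamma_{j-1}\Psi_t^{\ell i}\big(\alpha-\alpha^1(q-\delta_j)\big)=\gamma_{j-1}\Psi_t^{\ell i}\big(p\alpha^0+\alpha^1\delta_j\big)\le p\,\gamma_j\,\alpha^0\,\Psi_t^{\ell i}.$$
Dividing by $p$ gives (II) on $\{b_t=0\}$.

At a creation time $k$, after retirement, an idle jammer creates the label $(k)$ with probability
$$\alpha_{k,k}\Psi_k^{(k)}\big/\Pr(\text{idle}\mid\tilde\xi_k,H_k).$$
By (II) and (17), the denominator is at least $q+2\Psi_k^{(k)}$, so this is a valid probability. The new label satisfies (II) with equality. Neither retirement nor creation changes $\tilde\xi_k$. This completes the induction.

**Step 5. The cost.** By (I), the label $(k)$ is created with probability
$$\frac p2\,{\Pr}^0(\mathcal G_k)\int\iota\,\varphi\ \ge\ \frac p{20}.$$
Condition on this event and put $m_j=\mathbb E\,d_{k+j}^2$. When $\sigma_t=s$, the symbol $i_t$ is symmetric given the past and is nonzero with probability at least $1/4$. So for $j<N$, by Chebyshev's inequality,
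$$m_{j+1}\ge a^2m_j+\tfrac14K^2s^2\big(1-4m_j/s^2\big)\ge m_j+\tfrac14K^2s^2-3K^2m_j.$$
Sum over $j<N$ and use $m_N\le s^2$ and $NK^2\ge1/s$. This gives
$$\frac1N\sum_{j<N}m_j\ge\frac{s^2}{12}-\frac{s^3}3\ge\frac{s^2}{20}.$$
Creation times are $2N$ apart, so the lower time average of $\mathbb E\,d_t^2$ is at least $ps^2/800$.

Since $\Pr(d_t\ne0\mid\tilde\xi_t,H_t)\le p$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big(x_t-\mathbb E[x_t\mid H_t]\big)^2\ge\mathbb E\operatorname{Var}(\xi_t\mid H_t)\ge\mathbb E\operatorname{Var}(d_t\mid\tilde\xi_t,H_t)\ge q\,\mathbb E\,d_t^2.$$
For this plant $1\le\Pi\le2$ and $a^2/2\le\Gamma\le4/3$. Thus (6) yields $J_2\ge c_2s^2$.

It remains to bound $J_0$. We have $W\le2K^2$. Over the benign link, consider the filter that applies the constant gain $K$ to every delivered packet. Its mean-square error $E_t$ satisfies $E_t\le(1-qK)E_{t-1}+3K^2$. The Kalman filter does at least as well, so
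$$J_0\le\Pi W+3\Gamma K/q\le c_1s^3.\qquad\square$$
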